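\documentclass{llncs}
\usepackage{fullpage}
\usepackage{amssymb}
\usepackage{amsmath}
\newcommand{\eps}{\varepsilon}
\newcommand{\SW}{\mathrm{SW}}
\newcommand{\OPT}{\mathrm{OPT}}
\begin{document}
\mainmatter
\title{On the Selection of Equilibria in Network Formation with Limited Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In the Local Cost Network Creation Game of Nikoletseas, Panagopoulou, Raptopoulos and Spirakis \cite{NPRS13}, each vertex swaps edges to increase the sum of the degrees of its neighbors. We study the process in which a random vertex queries the degrees of $c$ random non-neighbors and makes the best profitable swap that it finds. We show that a single query already gives convergence in $O(n^2\ln n)$ expected steps from every graph on $n$ vertices. This is tight for constant $c$, and the previous bound was $O(n^5/c)$.

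We then ask which equilibrium is reached, and find a sharp threshold in the number of queries. Let the initial graph be almost regular of degree $d$, with $\ln^4 n\le d\le n^{1-\Omega(1)}$, and let $c=(\gamma+o(1))\ln(n/d)$ for a constant $\gamma\ge0$. With high probability, the final social welfare is a constant fraction of the optimum if $\gamma>1$, and a vanishing fraction if $\gamma\le1$. In the second case almost all edges collapse onto $n(d/n)^{(1-\gamma)/2+o(1)}$ vertices, and this exponent is exact. If in addition $d\le\exp(\ln^{1/3}n)$, then the fraction of vertices that end up isolated tends to $1/\max\{1,\gamma\}$.
\end{abstract}

\section{Introduction}

A participant in a large network usually knows only a few of its possible partners, and has to choose its links among them. Network creation games model such choices, and the \emph{Price of Anarchy} compares the worst stable network with the best possible one. When a game has both good and bad equilibria, this ratio does not tell us which kind the players will build. That depends on how they move, and on how much they know when they move.

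Fabrikant et al.\ \cite{FLMPS03} studied players who buy links in order to be close to everybody else. Alon et al.\ \cite{ADHL13} removed the link price by allowing only \emph{swaps}, in which a player replaces one incident edge by another. Even this game is hard to control: best responses can cycle \cite{L11}, and equilibria can have unbounded diameter \cite{ABGL26}. Several variants make network creation more local, by restricting either the view of the players \cite{YY19} or their objective \cite{HLSS25}.

Nikoletseas et al.\ \cite{NPRS13} proposed a swap game that is local in both senses. The profit of a vertex is the sum of the degrees of its neighbors, and before moving it may query the degrees of only $c$ random non-neighbors. They found an exact potential, deduced that an equilibrium is reached in $O(n^5/c)$ expected steps, and left the Price of Anarchy open. They also state that every equilibrium has a spanning star. This holds for equilibria without isolated vertices. However, a vertex can be abandoned by all of its neighbors, and it then has no edge left to swap. For instance, a clique together with isolated vertices is an equilibrium. This leads to our question: \emph{how many players does the star end up spanning, and how many queries are needed for the resulting network to be good?}

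The closest work that we know of is the social climbing game of Bardoscia et al.\ \cite{BDLMT13}. It has essentially the same payoffs, but its moves are noisy and preserve connectivity, and simulations show a transition in the noise level. Those authors also remark, without a proof of convergence, that variants which do not preserve connectivity would end in a small clique among isolated vertices. K\"onig et al.\ \cite{KTZ14} obtain threshold graphs from a different process, in which links are created and decay. Linking to the best of several sampled vertices has been studied for growing networks \cite{DKM07,MP14}. To our knowledge, the effect of the number of queries on the outcome of the game of \cite{NPRS13} has not been considered.

\subsection{Our Contribution}

Throughout, a vertex makes the most profitable swap that its queries reveal. We begin with two short results. The Price of Anarchy for $n$ vertices and $m\ge n-1$ edges is $\Theta(n/\sqrt m)$ (Theorem \ref{poa}). The expected convergence time is $O(n^2\ln n)$ for every initial graph and every $c$, which is tight for constant $c$ (Theorem \ref{time}).

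Our main result, Theorem \ref{main}, shows that the number of queries decides the quality of the equilibrium. It applies to every almost regular initial graph of degree $d$ with $\ln^4n\le d\le n^{1-\Omega(1)}$, and to $c=(\gamma+o(1))\ln(n/d)$ with $\gamma$ constant. With high probability, the final welfare is within a constant factor of the optimum if and only if $\gamma>1$. For $\gamma\le1$ we determine the exponent of the number of vertices onto which almost all edges collapse. In two ranges of $d$ we can say more. For $d\le\exp(\ln^{1/3}n)$, the star spans $(1-1/\gamma+o(1))n$ vertices above the threshold and $o(n)$ vertices otherwise (Corollary \ref{isolated}). For $d\ge n^{1/3}$ and $c=o(\ln n)$, the process attains the Price of Anarchy up to a factor $n^{o(1)}$ (Corollary \ref{worst}).

The main difficulty is that the ranking of the vertices by degree keeps changing. We therefore follow the sum of the $k$ largest degrees, for all $k$ at once. These sums are classical in the theory of threshold graphs \cite{MP95}. We prove that they satisfy one-sided transport inequalities, and then use the standard method of comparison with explicit subsolutions.

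\subsection{Organization of the Paper}

Section \ref{basic} defines the process and treats the Price of Anarchy and the convergence time. Section \ref{tools} collects the probabilistic estimates. Sections \ref{erosionsec}--\ref{contractionsec} analyze three effects in the evolution of the graph, and Section \ref{thresholdsec} combines them. Open questions appear in Section \ref{conclusions}.

\subsection{Notation}

Graphs are simple, with vertex set $V$, $n$ vertices, $m$ edges and maximum degree $\Delta$. A vertex is not counted among its own non-neighbors. For $X,Y\subseteq V$, we write $e(X,Y)$ for the number of adjacent pairs in $X\times Y$. The \emph{volume} of a set is the sum of its degrees.

A \emph{top $k$-set} is a set of $k$ vertices of maximum volume. We denote this volume by $S_k$, put $S_k=2m$ for $k>n$, and let $R_k=2m-S_k$. Given a top $k$-set $T_k$, let $g_u$ be the number of neighbors of $u$ outside $T_k$, and let $h_u$ be the number of non-neighbors of $u$ in $T_k$. Finally, $\Gamma_k=\{u:g_u\ge1\}$. We abbreviate ``with probability $1-o(1)$'' to w.h.p.

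\section{Equilibria and Convergence Time} \label{basic}

\subsection{The Model and its Equilibria}

The profit of a vertex is the sum of the degrees of its neighbors. In the \emph{swap} $(v,w)$, a vertex $u$ replaces its edge to a neighbor $v$ by an edge to a non-neighbor $w$; we say that $u$ \emph{picks} $w$. Its profit changes by $\deg(w)+1-\deg(v)$, so the swap is profitable exactly when $\deg(w)\ge\deg(v)$. An \emph{equilibrium} is a graph with no profitable swap. The \emph{social welfare} is the total profit, $\SW(G)=\sum_u\deg(u)^2$, and $\OPT$ is its maximum for the given $n$ and $m$.

In one step of the \emph{$c$-query process}, a uniformly random vertex $u$ becomes \emph{active} and queries $c$ of its non-neighbors, chosen uniformly and independently. Let $w$ be a queried vertex of largest degree and let $v$ be a neighbor of $u$ of smallest degree. If both exist and $(v,w)$ is profitable, then $u$ performs this swap. Ties may be broken by any rule that does not look into the future. This is the procedure of \cite{NPRS13}, except that the choice among the profitable swaps is left unspecified there.

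A \emph{threshold graph} is a graph with no four distinct vertices $u,u',v,w$ such that $uv,u'w$ are edges and $uw,u'v$ are not. The vertex set of such a graph can be split into a clique and an independent set \cite{CH77}.

\begin{theorem} \label{poa}
The equilibria are exactly the threshold graphs. For $m\ge n-1$ we have $\OPT=\Theta(mn)$, and the worst equilibrium has welfare $\Theta(m^{3/2})$. Hence the Price of Anarchy is $\Theta(n/\sqrt m)$.
\end{theorem}
\begin{proof}
Given four vertices as above, either $(v,w)$ is profitable for $u$ or $(w,v)$ is profitable for $u'$. Conversely, if $(v,w)$ is profitable for $u$, then $\deg(w)\ge\deg(v)$ forces $w$ to have a neighbor $u'\ne v$ that is not adjacent to $v$.

We always have $\SW\le2m\Delta\le2mn$, and a graph with $\lfloor m/(n-1)\rfloor$ vertices of degree $n-1$ has welfare $\Omega(mn)$. In an equilibrium some clique meets every edge. It has $O(\sqrt m)$ vertices and volume at least $m$, so $\SW=\Omega(m^{3/2})$ by the Cauchy--Schwarz inequality. Finally, take the largest clique with at most $m$ edges, and use the remaining edges to join one more vertex to it. This is a threshold graph with $\Delta=O(\sqrt m)$. \qed
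\end{proof}

As argued in \cite{NPRS13}, a vertex of maximum degree in an equilibrium is adjacent to every other vertex that has an edge. We call the resulting star, which spans the non-isolated vertices, \emph{the star} of the equilibrium.

\begin{lemma} \label{top}
Let $T_k$ be a top $k$-set, where $1\le k<n$, and consider one step of the process.
\begin{description}
\item[A.] $S_k$ does not decrease. If it is unchanged, then $T_k$ remains a top $k$-set. In any case, at most two exchanges of vertices turn $T_k$ into a top $k$-set of the new graph.
\item[B.] If the active vertex lies in $\Gamma_k$ and queries a vertex of $T_k$, then $S_k$ increases by one.
\end{description}
\end{lemma}
\begin{proof}
\emph{Part A.} A profitable swap $(v,w)$ lowers the volume of $T_k$ only if $v\in T_k$ and $w\notin T_k$. Then $\deg(v)=\deg(w)$, so $T_k-v+w$ is also a top $k$-set, and its volume rises. This gives the first two claims. Only two degrees change, and each change needs at most one exchange.

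\emph{Part B.} Here $\deg(w)$ is at least the $k$-th largest degree and $\deg(v)$ is at most the $(k+1)$-st largest, so the swap is performed. Sorting by degree, with ties broken for $w$ and against $v$, gives a top $k$-set that contains $w$ and not $v$. \qed
\end{proof}

From now on we update $T_k$ as in part A. Thus the number of vertices that enter $T_k$ during any period is at most twice the growth of $S_k$ in that period.

\subsection{The Time to Reach an Equilibrium}

We replace the single potential of \cite{NPRS13} by one potential for each $k$. These are the slacks in Berge's inequalities for degree sequences (see \cite{MP95}).

\begin{theorem} \label{time}
For every $c\ge1$ and every initial graph, the $c$-query process reaches an equilibrium in $O(n^2\ln n)$ expected steps. Some initial graphs require $\Omega((n^2/c)\ln n)$ expected steps.
\end{theorem}
\begin{proof}
For $1\le k<n$ let $\sigma_k=\sum_u\min\{g_u,h_u\}$. Adding to each term the number of neighbors of $u$ in $T_k$, we obtain
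\[
\sigma_k+S_k=\sum_u\min\{\deg(u),k\}-\min\bigl\{k,\,|\{u:\deg(u)\ge k\}|\bigr\}.
\]
In particular, $\sigma_k$ does not depend on the choice of $T_k$. A profitable swap $(v,w)$ does not increase the right-hand side. Indeed, the sum does not increase, by concavity. The subtracted term can fall only if $\deg(v)=k$, and then $\deg(w)\ge k$ and the sum falls by one as well.

Hence $\sigma_k$ never increases, and it falls whenever $S_k$ rises. By Lemma \ref{top}, this has probability at least $\sum_{u\in\Gamma_k}h_u/n^2\ge\sigma_k/n^2$ in each step. After $\tau$ steps we therefore have $\mathbb E[\sum_k\sigma_k]\le n^3(1-n^{-2})^\tau$. If a profitable swap $(v,w)$ exists, then some top $k$-set contains $w$ and not $v$, so $\sigma_k\ge1$. The upper bound follows from Markov's inequality.

For the lower bound let $\nu=\lfloor n/4\rfloor$. Start from $K_{2\nu}$ minus a perfect matching, together with isolated vertices. Isolated vertices are never picked. So the $2\nu$ vertices always span exactly $\nu$ non-edges, and each has at least $n/2$ non-neighbors. Call a pair of the matching \emph{untouched} if it has never been an edge. In a threshold graph any two untouched pairs are joined by a further non-edge, so at most $\sqrt{2\nu}$ of them remain. While $i$ remain, a step touches at most one, and does so with probability at most $4ci/n^2$. The expected time is thus at least $\sum_{\sqrt{2\nu}<i\le\nu}n^2/(4ci)$. \qed
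\end{proof}

\section{The Equilibrium Selected by the Process}

In this section we prove the threshold, Theorem \ref{main}. We fix constants $\alpha>0$ and $\gamma\ge0$, and assume throughout that the initial graph and the number of queries satisfy
\begin{equation} \label{assume}
\Delta\le d,\qquad m=(1-o(1))\frac{dn}2,\qquad \ln^4n\le d\le n^{1-\alpha},\qquad \frac cL\to\gamma,\quad\text{where } L=\ln\frac nd .
\end{equation}
The first two conditions are what we mean by \emph{almost regular}. In this range of degrees they cover all regular graphs and, w.h.p., Erd\H{o}s--R\'enyi graphs. Note that $L=\Theta(\ln n)$.

We let each step last $q=c/n^2$ units of time, so the graph at \emph{time} $s$ is the graph after $\lfloor s/q\rfloor$ steps. Each vertex is then active at rate $b=n/c$, and a vertex of degree $o(n)$ queries each non-neighbor at rate about $1$. Fix a sufficiently small constant $\eps>0$, and put
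\[
\varphi(k)=b(1-e^{-k/b}),\quad \rho(s)=1-e^{-s},\quad \eta=L^{-4/3},\quad s_-=e^{-(1-\eps)L},\quad s_+=e^{-\eps L},\quad M=\ln\frac1\eps .
\]
Observe that $ns_-=de^{\eps L}$. Implied constants may depend on $\alpha,\gamma$ and $\eps$, except that those in $O(\eps)$ do not depend on $\eps$.

The following informal picture, which the proofs do not rely on, explains the threshold. At time $s$, a hub is adjacent to about an $s$-fraction of the surviving vertices, namely those that have queried it. Each hub drops its weakest neighbors at rate $b$, and the hubs agree on who is weak. So the surviving population shrinks at rate $b/s$. Between times $d/n$ and $1$ it loses $bL\approx n/\gamma$ vertices, and a constant fraction survives only if $\gamma>1$.

\subsection{Probabilistic Estimates} \label{tools}

Let $Z$ count the steps of some kind in a given period, and let $\mu$ be the sum of their conditional probabilities. The usual exponential supermartingales give, for $0<\beta\le1$ and $a>0$,
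\begin{equation} \label{chernoff}
\Pr[Z>(1+\beta)\mu+a/\beta]\le e^{-a},\qquad \Pr[Z<(1-\beta)\mu-a/\beta]\le e^{-a}.
\end{equation}
We also need a version for counts that saturate. Suppose that $Z$ starts at $0$ and grows by at most one per step, with conditional probability at most $q(P-Z)$, where $P\le1/q$ is an integer. Then $Z$ is stochastically dominated by the number of occupied bins among $P$ bins, when each step throws one ball that hits each bin with probability $q$. This number has mean at most $\rho(s)P/(1-q)$ at time $s$. The occupancy indicators are negatively associated and so obey Chernoff bounds \cite{DR98}. Hence
\begin{equation} \label{bins}
\Pr[Z(s)>(1+2\eta)\rho(s)P+a/\eta]\le e^{-a}.
\end{equation}

Define $r_k=\sum_{u\in\Gamma_k}\varphi(h_u)$. An active vertex $u$ queries $T_k$ with probability at least $1-e^{-ch_u/n}$. By Lemma \ref{top}, a step therefore increases $S_k$ with probability at least $qr_k$. By (\ref{chernoff}), w.h.p.
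\begin{equation} \label{flux}
S_k(s')-S_k(s)\ge(1-\eta)\int_s^{s'}r_k(t)\,dt-O(L/\eta)\qquad\text{for all $k<n$ and $0\le s\le s'\le M$.}
\end{equation}
Since $\varphi$ is increasing and $1$-Lipschitz,
\begin{equation} \label{rate}
r_k\ge\varphi(k)|\Gamma_k|-e(T_k,\Gamma_k)-k,\qquad\text{and}\qquad r_k\ge\varphi(k-\Delta-1)|\Gamma_k|\quad\text{if }k>\Delta.
\end{equation}
By concavity, $k/(2c)\le\varphi(k)\le k$ for $0\le k\le n$.

To bound $|\Gamma_k|$ from below, let $X$ consist of the $j$ vertices of largest degree outside $T_k$. If there are fewer than $j$ such vertices, pad $X$ arbitrarily to size $j$. Then
\begin{equation} \label{strip}
S_{k+j}-S_k\le e(X,\Gamma_k).
\end{equation}
So we need upper bounds on edge densities.

\begin{lemma} \label{density}
W.h.p.\ the following hold at all times $s\le M$ and for all non-empty $X,Y\subseteq V$, where $j=|X|$ and $\rho=\rho(s)$.
\begin{description}
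\item[A.] $\Delta\le d+(1+o(1))\rho n+O(L/\eta)$. In particular, $\Delta\le2sn$ if $s\ge s_-$.
\item[B.] If $j\le b/2$, then $e(X,Y)\le j(\rho|Y|+sb)+O(jd+\eta\rho jn+n/\eta)$.
\item[C.] If $s\le s_+$ and $sj\ge de^{\eps L/2}$, then $e(X,Y)\le(1+\eps)s(j+\min\{j,b\})|Y|+O(j\ln(en/j))$.
\end{description}
\end{lemma}
\begin{proof}
We stop all counts if $\Delta$ ever exceeds $n-1-n/L$. Until then, the probability that $u$ picks $w$ in a step is at most
\[
\frac{c}{n(n-1-\deg(u))}\le q\Bigl(1+\frac{L(\deg(u)+1)}n\Bigr).
\]
So $w$ is picked by a member of a set $U$ with probability at most $q(|U|+d')$, where $d'=\lceil L(d+1)\rceil=O(\eta n)$.

\emph{Part A.} Let $Z$ be the amount by which the largest degree of $w$ so far exceeds its initial degree. When $Z$ grows, $w$ has at most $n-Z$ non-neighbors. So (\ref{bins}) applies with $P=n+d'$ and $a=4\ln n$, and a union bound gives the claim for the stopped counts. As $\rho(M)=1-\eps$, it follows that w.h.p.\ the counts are not stopped by time $M$.

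\emph{Part B.} If $x\in X$ and $y\in Y$ are adjacent, then $xy$ is an initial edge, or $x$ has picked $y$, or $y$ has picked $x$. There are at most $jd$ pairs of the first kind. The second kind is bounded by the number of steps with an active vertex in $X$, to which (\ref{chernoff}) applies with $\mu\le jsb$ and $\beta=\eta$. To the number of distinct pairs of the third kind we apply (\ref{bins}), with $P=j(|Y|+d')\le1/q$. Taking $a=2n$ allows a union bound over all $X$, $Y$ and steps. We use $s=O(\rho)$ to collect the error terms.

\emph{Part C.} The initial edges contribute at most $d|Y|=o(sj|Y|)$. By part A we have $\Delta=o(n)$ up to time $s_+$. So the steps in which a member of one set picks a member of the other have $\mu\le(1+o(1))s(j+\min\{j,b\})|Y|$; the minimum appears because an active vertex picks at most once. Apply (\ref{chernoff}) with $\beta=\eps/2$ and $a=j\ln(en/j)+(|Y|+6)\ln n$. This suffices for a union bound, and the second term of $a$ is $o(sj|Y|)$. \qed
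\end{proof}

From now on we assume that (\ref{flux}) and the conclusions of Lemma \ref{density} hold. The next lemma is then deterministic.

\begin{lemma} \label{comparison}
Let $[s_1,s_2]\subseteq[0,M]$. For each $k\ge1$, let $j=j(k)$ be a positive integer, and let $f(k,\cdot)\le2m$ be continuously differentiable on $[s_1,s_2]$ with $f(k,s_1)\le S_k(s_1)$. Suppose that $(1-\eta)r_k(s)\ge\partial_sf(k,s)$ whenever
\begin{equation} \label{touch}
S_k(s)<f(k,s)\qquad\text{and}\qquad S_{k+j}(s)-S_k(s)\ge f(k+j,s)-f(k,s).
\end{equation}
Then $S_k(s)\ge f(k,s)-O(nL/\eta)$ for all $k\ge1$ and $s\in[s_1,s_2]$.
\end{lemma}
\begin{proof}
Let $E=O(L/\eta)$ be the error in (\ref{flux}), and let $E_k=E\max\{n-k,0\}$. We show by downward induction that $S_k\ge f(k,\cdot)-E_k$. For $k\ge n$ we have $S_k=2m$. Given $k<n$ and $s$, let $t$ be the supremum of the times in $[s_1,s]$ at which $S_k\ge f(k,\cdot)-E_{k+1}$. Since $S_k$ is non-decreasing, this inequality also holds at $t$. On $(t,s]$, the induction hypothesis for $k+j$ implies (\ref{touch}). So (\ref{flux}) gives $S_k(s)-S_k(t)\ge f(k,s)-f(k,t)-E$, as required. \qed
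\end{proof}

\subsection{The Loss of Low-Degree Vertices} \label{erosionsec}

We first show that the population shrinks at least as fast as the informal picture predicts. Let
\[
K(s)=n-(1-3\eps)\,b\ln(s/s_-).
\]

\begin{lemma} \label{erosion}
W.h.p.\ $R_k(s)\le dn\exp(-\Omega(L^{2/5}))$ in each of the following cases.
\begin{description}
\item[A.] $c<L^{3/5}$, $s=s_+$ and $k\ge\eps n$.
\item[B.] $c\ge L^{3/5}$, $s\in[s_-,s_+]$ and $k\ge\max\{K(s),0\}+3\eps n$.
\end{description}
\end{lemma}
\begin{proof}
\emph{Part A.} On $[s_-,s_+]$ we have $|\Gamma_k|\ge R_k/\Delta\ge R_k/(2sn)$, so $r_k=\Omega(R_k/(cs))$ by (\ref{rate}). By (\ref{flux}), as long as $R_k\ge\sqrt n$, it halves each time $\ln s$ grows by a suitable constant times $c$. There is room for $\Omega(L/c)=\Omega(L^{2/5})$ such periods.

\emph{Part B.} Put $j=\lceil nL^{-2/5}\rceil$, $\ell=L^{1/20}$ and $t_i=s_-e^{i\ell}$. Note that $b\ell^2=o(j)$. We prove by induction that, as long as $t_i\le s_+$ and $K(t_i)\ge\eps n$,
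\begin{equation} \label{barrier}
R_k(t_i)\le dn\exp\bigl(\eps(K(t_i)-k)/j\bigr)\qquad\text{for all }k\ge0.
\end{equation}
This suffices. Indeed, the last such $t_i\le s$ has $K(t_i)\le\max\{K(s),\eps n\}+b\ell$, so the values of $k$ in part B satisfy $k-K(t_i)\ge\eps n$.

The case $i=0$ is trivial. Suppose that (\ref{barrier}) holds at $t=t_i$ and fails for some $k$ at $t'=t_{i+1}$. Then $\eps n<k<n$. Write the right-hand side of (\ref{barrier}) at time $t$, for this $k$, as $jD/\eps$; note that $D\ge n^{-o(1)}$. By monotonicity, throughout $[t,t']$ we have
\[
jD/\eps\ \ge\ R_k\ >\ jD/\eps-(1-3\eps)Db\ell\qquad\text{and}\qquad R_{k+j}\le e^{-\eps}jD/\eps .
\]
Consequently
\begin{equation} \label{slow}
S_k(t')-S_k(t)<(1-3\eps)Db\ell,\qquad\text{and}\qquad S_{k+j}-S_k\ge(1-\eps)jD\quad\text{on }[t,t'].
\end{equation}
Also $r_k\ge(1-o(1))b|\Gamma_k|$ on $[t,t']$, by (\ref{rate}), since $\Delta=o(n)$ and $c\to\infty$. We claim that
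\begin{equation} \label{manyhubs}
|\Gamma_k(s)|\ge(1-2\eps)D/s\qquad\text{for }Lt\le s\le t'.
\end{equation}
Given this, (\ref{flux}) shows that $S_k$ grows by at least $(1-2\eps-o(1))Db(\ell-\ln L)$ during $[t,t']$, which contradicts (\ref{slow}). To prove (\ref{manyhubs}) we distinguish two cases.

\begin{enumerate}
\item If $D\ge\ell$, apply (\ref{strip}), (\ref{slow}) and Lemma \ref{density}.C. Since $b=o(j)$ and $\ln(en/j)=o(D)$, we get (\ref{manyhubs}).

\item If $D<\ell$, a union bound over all sets is too expensive, so we follow one set. Let $X$ consist of the $\min\{j,n-k\}$ vertices of largest degree outside $T_k$ at time $t$. At that time its volume is at least $(1-\eps)jD$, and each of its degrees is at most $R_{k-j}(t)/j=O(D)$.

By (\ref{slow}), at most $2Db\ell$ vertices enter $T_k$ during $[t,t']$. They account for $O(D^2b\ell)=o(jD)$ of this volume. The other members of $X$ lose degree only when a vertex of $\Gamma_k$ is active. Such steps have $\mu=b\int_t^{t'}|\Gamma_k|+O(1)$, which is $O(Db\ell)$ by (\ref{flux}) and (\ref{slow}). By (\ref{chernoff}) there are $O(Db\ell)=o(jD)$ of them. Hence $e(X,\Gamma_k)\ge(1-\eps-o(1))jD$ throughout $[t,t']$.

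Now let $Lt\le s\le t'$ and $y\in V$. At time $t$ the vertex $y$ has at most $2tn=o(sj)$ neighbors. By (\ref{chernoff}), during $[t,s]$ it picks $O(sb)=o(sj)$ vertices and is picked by members of $X$ at most $(1+o(1))sj$ times. So $y$ has at most $(1+o(1))sj$ neighbors in $X$ at time $s$, and (\ref{manyhubs}) follows.
\end{enumerate}
In the second case $X$ is determined by $k$ and the history up to $t_i$. So we have used (\ref{chernoff}) only for polynomially many counts, indexed by $i$, $k$, $y$ and the step. With $\beta=\eta$ and $a=O(L)$, w.h.p.\ all these bounds hold together. \qed
\end{proof}

\subsection{The Growth of Hubs}

The matching bound comes from the other end of the degree sequence. Let $s_0=\eps d/b$, so that $s_0=e^{-(1+o(1))L}$.

\begin{lemma} \label{hubs}
Let $\gamma>0$, and let $s^*\in[s_0,M]$ be such that $\theta^*=1-5\eps-\frac1c\ln(s^*/s_0)$ is at least $2\eps$. Then for some $k=\Theta(d/s^*)$ we have $S_k(s^*)\ge(\theta^*-\eps-o(1))\rho(s^*)nk$. In particular, $S_k(s^*)=\Omega(m)$.
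\end{lemma}
\begin{proof}
There are at most $\eps dn$ steps up to time $s_0$. During this period, for $k\le\eps n$, at least $m-2\eps dn$ initial edges are present and avoid $T_k$. They cover at least $(1-4\eps-o(1))n$ vertices, all of which lie in $\Gamma_k$. We use (\ref{flux}) and (\ref{rate}), together with $e(T_k,\Gamma_k)\le S_k\le2m$ and $\varphi(k)\ge k-k^2/(2b)$, to get
\begin{equation} \label{start}
S_k(s_0)\ge s_0n\bigl((1-5\eps)k-k^2/b\bigr)-A_0,\qquad\text{where }0\le A_0=o(m).
\end{equation}
This also holds for $k>\eps n$, because the right-hand side is then negative.

On $[s_0,M]$ define functions $\theta$ and $\xi$ by
\[
\theta(s)=1-5\eps-\frac1c\int_{s_0}^s\frac{t\,dt}{\rho(t)^2},\qquad \frac1{\xi(s)}=\frac1{2b}\Bigl(3\,\frac{e^s-1}{e^{s_0}-1}-1\Bigr).
\]
They satisfy
\begin{equation} \label{odes}
\rho\,\theta'=-\frac s{c\rho},\qquad \rho\cdot\Bigl(\frac1\xi\Bigr)'=\frac1\xi+\frac1{2b},\qquad \xi(s_0)=b,\qquad \Omega(d/s)\le\xi(s)\le\eps d/s\le b.
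\end{equation}
We apply Lemma \ref{comparison} with $j=\lceil\eta k\rceil$ and
\[
f(k,s)=\rho n\Bigl(\theta k-\frac{k^2}\xi\Bigr)-A_0-C\int_{s_0}^sH(t)\,dt,\qquad H(s)=\frac{\eta nd}s+\frac{d^2}{s^2}+\frac n{\eta^2s},
\]
where $C$ is a large constant. We have $f\le\rho n\xi/4\le2m$, and (\ref{start}) gives the initial condition.

Suppose that (\ref{touch}) holds. Then $f(k,s)>0$, so $k<\xi$ and $j\le b/2$. Also $S_{k+j}-S_k\ge j\rho n(\theta-(2k+j)/\xi)$. By (\ref{strip}) and Lemma \ref{density}.B,
\[
k|\Gamma_k|\ge nk\Bigl(\theta-\frac{2k}\xi-\frac s{c\rho}\Bigr)-O\Bigl(nj+\frac{kd}\rho+\eta nk+\frac{nk}{\eta\rho j}\Bigr).
\]
The error term is $O(H(s))$, since $k\le d/s$ and $\rho=\Theta(s)$. By (\ref{rate}) and $S_k<f(k,s)$,
\[
r_k\ge k|\Gamma_k|-\frac{nk^2}{2b}-\rho n\Bigl(\theta k-\frac{k^2}\xi\Bigr)-k .
\]
As $\eta r_k\le\eta nk=O(H(s))$, these inequalities give
\[
(1-\eta)r_k\ge n\Bigl((1-\rho)\theta k-\frac{sk}{c\rho}-(2-\rho)\frac{k^2}\xi-\frac{k^2}{2b}\Bigr)-CH(s).
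\]
By (\ref{odes}) and $\rho'=1-\rho$, the right-hand side is exactly $\partial_sf(k,s)$. So Lemma \ref{comparison} applies.

Since $d\ge L^4$, we have $\int_{s_0}^MH=O(mL^{-1/3}+m/c+nL^{11/3})=o(m)$ and $nL/\eta=o(m)$. Therefore $S_k\ge\rho n(\theta k-k^2/\xi)-o(m)$ on $[s_0,M]$. Finally, $t/\rho(t)^2=1/t+O(1)$, so $\theta(s^*)=\theta^*+o(1)$. Take $k=\lfloor\eps\xi(s^*)\rfloor$, for which $\rho(s^*)nk=\Theta(m)$. \qed
\end{proof}

\subsection{Contraction of the Core} \label{contractionsec}

The last effect applies to all ranks that are not much larger than $b$. Roughly, the number of vertices needed to hold a given volume falls at least as fast as $s^{-1/2}$.

\begin{lemma} \label{contraction}
Let $s_1\in[s_-,s_+]$, and let $k_1\le4\eps Lb$ be an integer with $s_1k_1\ge de^{2\eps L/3}$. Then for all $k\ge1$,
\[
R_k(s_+)\le R_{k_1}(s_1)+2m\,\frac{k_1\sqrt{s_1}\,e^{7\eps L}}k+O(nL^3).
\]
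\end{lemma}
\begin{proof}
Let $\psi(k)=b(e^{k/b}-1)$. Then $(\ln\psi)'=1/\varphi=1/\psi+1/b$ and $k\le\psi(k)\le ke^{k/b}$. We apply Lemma \ref{comparison} on $[s_1,s_+]$ with $j=\lceil\eps\varphi(k)\rceil$ and
\[
f(k,s)=S_{k_1}(s_1)-\frac{2mQ(s)}{\psi(k)}-CnL\ln\frac s{s_1},\qquad Q(s)=\psi(k_1)\Bigl(\frac{s_1}s\Bigr)^{1/2-2\eps},
\]
where $C$ is a large constant. The initial condition holds by monotonicity for $k\ge k_1$, and because $f\le0$ for $k<k_1$.

Suppose that (\ref{touch}) holds, and write $\varphi=\varphi(k)$ and $B=2mQ(s)/\psi(k)$. Then $k<n$. Since $f(k,s)>0$, we have $\psi(k)>Q$, and so $\varphi\ge\min\{Q,b\}/2$. As $sQ\ge s_1k_1$ and $sb\ge de^{\eps L}/c$, it follows that $sk\ge sj\ge de^{\eps L/2}$. Hence Lemma \ref{density}.C applies to sets of size $j$ and of size $k$.

We have $\ln\psi(k+j)-\ln\psi(k)\ge j/(\varphi+j)$. With $1-e^{-x}\ge x/(1+x)$, this gives
\[
S_{k+j}-S_k\ge\frac{Bj}{\varphi+2j}\ge(1-2\eps)\frac{Bj}\varphi .
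\]
By (\ref{strip}) and Lemma \ref{density}.C, we get $\varphi|\Gamma_k|\ge(1-3\eps)B/(2s)-O(nL/s)$. The same lemma gives $e(T_k,\Gamma_k)\le3sk|\Gamma_k|+O(nL)$, and $sk\le2sc\varphi=o(\varphi)$. So by (\ref{rate}),
\[
(1-\eta)r_k\ge\Bigl(\frac12-2\eps\Bigr)\frac Bs-\frac{CnL}s=\partial_sf(k,s).
\]
The claim now follows from Lemma \ref{comparison}, because $Q(s_+)\le k_1e^{4\eps L}\cdot\sqrt{s_1}\,e^{2\eps L}\cdot e^{\eps L/2}$. \qed
\end{proof}

\subsection{A Sharp Threshold for the Number of Queries} \label{thresholdsec}

Let $G^*$ be the equilibrium reached by the process.

\begin{theorem} \label{main}
Under the assumptions (\ref{assume}), the following hold w.h.p.
\begin{description}
\item[A.] If $\gamma>1$, then $\SW(G^*)=\Theta(\OPT)$. The star of $G^*$ has at least $(1-1/\gamma-o(1))n$ vertices, and all but $o(m)$ edges lie inside a set of $(1-1/\gamma+o(1))n$ vertices.
\item[B.] If $\gamma\le1$, then $\SW(G^*)=o(\OPT)$. For every fixed $\delta>0$, all but $o(m)$ edges lie inside some set of at most $n(d/n)^{(1-\gamma)/2-\delta}$ vertices, whereas every set of at most $n(d/n)^{(1-\gamma)/2+\delta}$ vertices spans at most $(1-\Omega(1))m$ edges.
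\end{description}
\end{theorem}
\begin{proof}
By Lemma \ref{top}, all our lower bounds on $S_k$ and upper bounds on $R_k$ remain valid in $G^*$. Estimates that hold w.h.p.\ with error $O(\eps)$ for every small $\eps$ also hold w.h.p.\ with error $o(1)$.

Let $\kappa=1-1/\max\{1,\gamma\}$. Since $K(s_+)\le(\kappa+5\eps+o(1))n$, Lemma \ref{erosion} gives
\begin{equation} \label{tail}
R_k(G^*)\le dn\exp(-\Omega(L^{2/5}))=o(m)\qquad\text{for }k=\lceil(\kappa+9\eps)n\rceil.
\end{equation}
Recall that at most $R_k$ edges fail to lie inside $T_k$.

\emph{Part A.} The last claim follows from (\ref{tail}). Apply Lemma \ref{hubs} with $s^*=M$, so that $\theta^*=\kappa-5\eps+o(1)$ and $\rho(s^*)=1-\eps$. It gives $k=\Theta(d)$ with $S_k\ge(\kappa-7\eps)nk$. Hence $G^*$ has maximum degree at least $(\kappa-7\eps)n$, and $\SW(G^*)\ge S_k^2/k=\Omega(mn)$.

\emph{Part B.} Since $\deg(u)\le k+g_u$ and $\sum_ug_u=R_k$, every graph satisfies $\SW\le2mk+nR_k$. As $\kappa=0$, (\ref{tail}) gives $\SW(G^*)=o(mn)$.

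Next we find a small set containing almost all edges. For $\gamma=1$ we can take $V$. For $\gamma=0$ let $s_1=s_-$ and $k_1=n$. For $0<\gamma<1$ let $s_1=s_-e^{c/(1-3\eps)}$, so that $K(s_1)=0$, and let $k_1=\lceil3\eps n\rceil$. In the last two cases $s_1=e^{-(1-\gamma-O(\eps))L}$ and the hypotheses of Lemma \ref{contraction} hold. Also $R_{k_1}(s_1)=o(m)$, trivially for $\gamma=0$ and by Lemma \ref{erosion}.B otherwise. So $R_k(G^*)=o(m)$ for
\[
k=\lceil k_1\sqrt{s_1}\,e^{8\eps L}\rceil\le ne^{-((1-\gamma)/2-O(\eps))L}.
\]
This is the required bound when $\eps$ is small in terms of $\delta$.

Finally, let $U$ have at most $ne^{-((1-\gamma)/2+\delta)L}$ vertices. If $\gamma=0$, then $|U|^2=o(m)$ and we are done. If $0<\gamma\le1$, put
\[
s_1=s_0e^{(1-7\eps)c}=e^{-(1-\gamma+7\eps\gamma+o(1))L},\qquad k_1=\lceil de^{\eps L}/s_1\rceil .
\]
Lemma \ref{hubs} applies at $s^*=s_1$ with $\theta^*=2\eps$, so $S_{k_1}(s_1)=\Omega(m)$. For small $\eps$ we have $s_1\in[s_-,s_+]$ and $k_1=o(b)$. Lemma \ref{contraction} then gives $S_k(G^*)=\Omega(m)$ for
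\[
k=\lceil k_1\sqrt{s_1}\,e^{8\eps L}\rceil\le de^{((1-\gamma)/2+O(\eps))L}.
\]
Thus $\Omega(m)$ edges meet $T_k$. At most $k|U|\le dne^{(O(\eps)-\delta)L}=o(m)$ of them lie inside $U$. \qed
\end{proof}

For sparse networks we can count the players who are left without any link.

\begin{corollary} \label{isolated}
Assume (\ref{assume}) and $d\le\exp(\ln^{1/3}n)$. W.h.p.\ the star of $G^*$ has $(1-1/\gamma+o(1))n$ vertices if $\gamma>1$, and $o(n)$ vertices if $\gamma\le1$. All other vertices are isolated.
\end{corollary}
\begin{proof}
At most $k+R_k$ vertices are non-isolated, and the bound in (\ref{tail}) is now $o(n)$. The lower bound for $\gamma>1$ is in Theorem \ref{main}.A. \qed
\end{proof}

For denser networks, a small number of queries, and in particular any constant number, leads to essentially the worst equilibrium.

\begin{corollary} \label{worst}
Assume (\ref{assume}), $d\ge n^{1/3}$ and $c=o(\ln n)$. Then w.h.p.\ $\SW(G^*)=m^{3/2}n^{o(1)}$.
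\end{corollary}
\begin{proof}
We have $\deg(u)^2\le2\sum_{k\ge0}\max\{\deg(u)-k,0\}$, and $\deg(u)-k\le g_u$ for each top $k$-set. So $\SW\le2\sum_{k=0}^{n-1}R_k$. Lemma \ref{contraction}, with $s_1=s_-$ and $k_1=n$, gives
\[
\SW(G^*)=O\bigl(m\sqrt{dn}\,e^{8\eps L}+n^2L^3\bigr).
\]
Here $\eps$ is arbitrarily small, and $n^2=O(m^{3/2})$ since $d\ge n^{1/3}$. The lower bound is in Theorem \ref{poa}. \qed
\end{proof}

\section{Conclusions and Future Work} \label{conclusions}

In the Local Cost Network Creation Game, players who make the best swap they find need only one query per move to converge quickly. From the almost regular graphs in (\ref{assume}), however, they need more than $\ln(n/d)$ queries, up to a factor $1+o(1)$, to converge to a good network.

Several questions remain open. Below the threshold we have located almost all edges, but we have not determined the order of the size of the star, since a few edges could keep many vertices attached to it. We conjecture that it has $n(d/n)^{(1-\gamma)/2+o(1)}$ vertices. Above the threshold we do not know whether $\SW(G^*)/\OPT$ converges. Our lower bound on the hubs needs polylogarithmic degree, so the threshold for cycles and trees may be different. Finally, our proofs use the fact that a player drops its weakest neighbor, and it would be interesting to know what happens when it makes a random profitable swap instead.

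\begin{thebibliography}{99}

\bibitem{ABGL26} M. Alimi, D. Bil\`o, H. Gawendowicz, P. Lenzner: The price of anarchy of the sum network creation game is not constant. arXiv:2612.27395 (2026)

\bibitem{ADHL13} N. Alon, E. D. Demaine, M. Hajiaghayi, T. Leighton: Basic network creation games. SIAM J. Discrete Math. 27(2), 656--668 (2013)

\bibitem{BDLMT13} M. Bardoscia, G. De Luca, G. Livan, M. Marsili, C. J. Tessone: The social climbing game. J. Stat. Phys. 151 (2013). arXiv:1207.6416

\bibitem{CH77} V. Chv\'atal, P. L. Hammer: Aggregation of inequalities in integer programming. Ann. Discrete Math. 1, 145--162 (1977)

\bibitem{DKM07} R. M. D'Souza, P. L. Krapivsky, C. Moore: The power of choice in network growth. arXiv:0704.1882 (2007)

\bibitem{DR98} D. Dubhashi, D. Ranjan: Balls and bins: a study in negative dependence. Random Structures and Algorithms 13(2), 99--124 (1998)

\bibitem{FLMPS03} A. Fabrikant, A. Luthra, E. Maneva, C. H. Papadimitriou, S. Shenker: On a network creation game. In: PODC, 347--351 (2003)

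\bibitem{HLSS25} M. de la Haye, P. Lenzner, D. Schmand, N. Schr\"oder: Network creation games with 2-neighborhood maximization. arXiv:2502.06561 (2025)

\bibitem{KTZ14} M. D. K\"onig, C. J. Tessone, Y. Zenou: Nestedness in networks: a theoretical model and some applications. Theoretical Economics 9, 695--752 (2014)

\bibitem{L11} P. Lenzner: On dynamics in basic network creation games. In: SAGT, 254--265 (2011)

\bibitem{MP95} N. V. R. Mahadev, U. N. Peled: Threshold Graphs and Related Topics. Ann. Discrete Math. 56, North-Holland (1995)

\bibitem{MP14} Y. Malyshkin, E. Paquette: The power of choice combined with preferential attachment. arXiv:1403.4301 (2014)

\bibitem{NPRS13} S. Nikoletseas, P. Panagopoulou, C. Raptopoulos, P. G. Spirakis: On the structure of equilibria in basic network formation. arXiv:1306.1677 (2013)

\bibitem{YY19} S. Yoshimura, Y. Yamauchi: Network creation games with local information and edge swaps. arXiv:1911.04743 (2019)

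\end{thebibliography}
\end{document}
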